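# A Short Proof of an Error Bound for Generalized Nash Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dreves, Facchinei, Fischer, and Herrich proved a local error bound for the Karush-Kuhn-Tucker system of a Generalized Nash Equilibrium Problem. They assume that one copy of each active constraint can be selected so that the selected multipliers are positive and an associated matrix is nonsingular. We prove their theorem, under the same assumption, by a single application of the classical inverse function theorem. A solution near a given point is obtained by keeping the multipliers of the unselected copies at their current values. No induction, decomposition of the solution set, or stability theory for inequalities is needed.

**Keywords.** Generalized Nash Equilibrium Problem, local error bound, shared constraints, nonisolated solutions, inverse function theorem, LP-Newton method

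## 1 Introduction

In a Generalized Nash Equilibrium Problem (GNEP), each player $\nu=1,\ldots,N$ chooses $x^\nu\in\mathbb R^{n_\nu}$ so as to solve

$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad g^\nu(x^\nu,x^{-\nu})\le 0, \tag{1}$$

where $x^{-\nu}$ collects the choices of the other players. We put $n:=n_1+\cdots+n_N$ and assume that all functions $\theta_\nu:\mathbb R^n\to\mathbb R$ and $g^\nu:\mathbb R^n\to\mathbb R^{m_\nu}$ are twice continuously differentiable. Surveys of the subject are [6, 8].

Let $m:=m_1+\cdots+m_N$. We stack the constraints into $g:=(g^\nu)_{\nu=1}^N$ and their multipliers into $\lambda:=(\lambda^\nu)_{\nu=1}^N$, both indexed by $\mathcal J:=\{1,\ldots,m\}$, and set

$$E(x):=\operatorname{blockdiag}\big(\nabla_{x^1}g^1(x),\ldots,\nabla_{x^N}g^N(x)\big),\qquad F(x,\lambda):=\big(\nabla_{x^\nu}\theta_\nu(x)\big)_{\nu=1}^N+E(x)\lambda .$$

With slack variables $w\in\mathbb R^m$, the Karush-Kuhn-Tucker (KKT) conditions of the problems (1) become

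$$H(z):=\begin{pmatrix}F(x,\lambda)\\ g(x)+w\\ (\lambda_iw_i)_{i\in\mathcal J}\end{pmatrix}=0,\qquad z=(x,\lambda,w)\in\Omega:=\mathbb R^n\times\mathbb R^m_+\times\mathbb R^m_+ . \tag{2}$$

The solution set of (2) is denoted by $S_\Omega$. When players share an active constraint, solutions are typically not isolated. The convergence analysis of Newton-type methods then relies on an error bound, which estimates the distance to $S_\Omega$ by a multiple of $\|H(z)\|$.

Facchinei, Fischer, and Piccialli [5] obtained error bounds for GNEPs under assumptions that include strict complementarity. The main theorem of Dreves, Facchinei, Fischer, and Herrich [3, Theorem 1] asks for a positive multiplier for just one copy of each active constraint, together with a nonsingularity condition (Assumption 1 below). Its difficulty is that the zero of $H$ nearest to a point of $\Omega$ can have negative multipliers. We know of two earlier ways to handle this.

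- The proof in [3] first establishes error bounds for a family of auxiliary systems indexed by subsets of $\mathcal J$. It then repeatedly projects onto their solution sets and resets negative multipliers to zero. An induction on seven assertions controls the accumulated error.
- Izmailov and Solodov [9] derive error bounds for GNEPs from results on general complementarity systems; see also [7]. In this piecewise approach, the solution set is split into branches and a constraint qualification is checked for the branches. An error bound for systems of equations and inequalities, such as Robinson's [11], is then invoked. To arrive at a bound for (2), one also has to compare the resulting nonsmooth residual with $\|H\|$; see [2]. This approach yields results beyond the theorem considered here.

The proof in this paper uses one square system of equations and solves it once. The multipliers that may turn negative all belong to the additional copies of active constraints, and the complementarity equations of these copies are locally redundant. We replace each such equation by the requirement that *its multiplier keep the value it has at the given point*. The inverse function theorem solves the new system. Its solution lies in $\Omega$ because the given point does, and its residual at the given point is a subvector of $H(z)$ padded with zeros. Thus neither a correction of signs nor a comparison of residuals is required.

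Several ingredients are known. Redundant equations are deleted in [5] and [3], and the linear algebra in our Lemma 1 is essentially that in the proof of [3, Lemma 1]. Our map $\Phi$ is one of the auxiliary maps $H_\gamma$ of [3], where only its zero set is considered. Completing a map by coordinate functions is the usual device for proving the implicit function theorem. Conditions on the multipliers of shared constraints are used to parametrize equilibria in [12, 10], and the generic manifold structure of the solution set is studied in [1]. Our contribution is the observation that a level set of $\Phi$ chosen according to the given point yields the constrained error bound in one step.

Section 2 contains the complete proof of the error bound. Section 3 briefly derives its known consequence for the LP-Newton method, assuming in addition that the second derivatives of the data are locally Lipschitz continuous.

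We write $q:=n+2m$. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, $\operatorname{dist}$ for the Euclidean distance, and $\mathcal B(z,\delta)$ for the closed ball with center $z$ and radius $\delta$. Jacobians are indicated by $J$. An index set used as a subscript selects components of a vector or columns of $E(x)$. Inequalities between vectors hold componentwise.

## 2 The error bound for the KKT system

Fix a solution $z^*=(x^*,\lambda^*,w^*)\in S_\Omega$, and let

$$I_=:=\{i\in\mathcal J\mid g_i(x^*)=0\}$$

be its active set. A shared constraint occurs several times among the components of $g$. We call $\alpha\subseteq I_=$ a *set of representatives* if, for each $i\in I_=$, there is exactly one $j\in\alpha$ with $g_i\equiv g_j$. These sets form the family denoted by $\mathcal I_=(x^*)$ in [3], so the following is [3, Assumption 1].

**Assumption 1.** For some set of representatives $\alpha$, we have $\lambda^*_\alpha>0$ and

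$$M:=\begin{pmatrix}J_xF(x^*,\lambda^*)&E_\alpha(x^*)\\ Jg_\alpha(x^*)&0\end{pmatrix}$$

is nonsingular.

The game from [3, Example 1] shows both the difficulty and the way around it.

**Example 1.** Two players minimize $(x_1-1)^2$ and $(x_2-\frac12)^2$, respectively, under the shared constraint $x_1+x_2\le1$. Assumption 1 holds at $z^*=(\frac12,\frac12,1,0,0,0)$ with $\alpha=\{1\}$. Near $z^*$, the zeros of $H$ are the points

$$z(s):=\Big(\frac{1+s}2,\ \frac{1-s}2,\ 1-s,\ s,\ 0,\ 0\Big),$$

and they lie in $\Omega$ only if $s\ge0$. For small $\varepsilon>0$, the zero nearest to $(\frac12,\frac12,1+\varepsilon,0,0,0)\in\Omega$ is $z(-2\varepsilon/5)$, which is not in $\Omega$. In contrast, for every $(x,\lambda,w)\in\Omega$ near $z^*$, the zero $z(\lambda_2)$ with the same second multiplier does belong to $\Omega$. □

With $\alpha$ from Assumption 1, we partition $\mathcal J$ into $\alpha$, the set $\eta:=I_=\setminus\alpha$ of the remaining copies, and the set $\beta:=\mathcal J\setminus I_=$ of inactive indices. Any of these sets may be empty. Assumption 1 and $z^*\in S_\Omega$ give

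$$\lambda^*_\alpha>0,\quad w^*_\alpha=0,\qquad w^*_\beta>0,\quad\lambda^*_\beta=0. \tag{3}$$

We delete from $H$ the products with indices in $\eta$ and put the corresponding multipliers in their place:

$$\hat H(z):=\begin{pmatrix}F(x,\lambda)\\ g(x)+w\\ (\lambda_iw_i)_{i\in\alpha\cup\beta}\end{pmatrix},\qquad \Phi(z):=\begin{pmatrix}\hat H(z)\\ \lambda_\eta\end{pmatrix}.$$

The map $\Phi:\mathbb R^q\to\mathbb R^q$ is continuously differentiable, and $\Phi(z^*)=(0,\lambda^*_\eta)$.

**Lemma 1.** *Under Assumption 1, the matrix $J\Phi(z^*)$ is nonsingular.*

*Proof.* A vector $(u,\mu,v)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^m$ in its kernel satisfies

$$J_xF(x^*,\lambda^*)u+E(x^*)\mu=0,\qquad Jg(x^*)u+v=0,$$

$$w_i^*\mu_i+\lambda_i^*v_i=0\quad(i\in\alpha\cup\beta),\qquad \mu_\eta=0 .$$

By (3), the second line means $v_\alpha=0$, $\mu_\beta=0$, and $\mu_\eta=0$. The first line then shows that $(u,\mu_\alpha)$ lies in the kernel of $M$. Hence $u=0$, $\mu=0$, and $v=-Jg(x^*)u=0$. □

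The only result we quote is the following form of [13, Theorem 9.24].

**Inverse function theorem.** *Let $\Phi:\mathbb R^q\to\mathbb R^q$ be continuously differentiable with $J\Phi(z^*)$ nonsingular, and let $\ell>\|J\Phi(z^*)^{-1}\|$. Then $z^*$ has arbitrarily small open neighborhoods $U$ such that $\Phi(U)$ is open and*

$$\|z-z'\|\le\ell\,\|\Phi(z)-\Phi(z')\|\qquad\text{for all }z,z'\in U. \tag{4}$$

Here (4) is the mean value inequality for the continuously differentiable local inverse of $\Phi$ on a small open ball around $\Phi(z^*)$.

We can now prove [3, Theorem 1].

**Theorem 1.** *Under Assumption 1, there exist $\delta>0$ and $\ell>0$ with*

$$\operatorname{dist}[z,S_\Omega]\le\ell\,\|H(z)\|\qquad\text{for all }z\in\mathcal B(z^*,\delta)\cap\Omega .$$

*Proof.* By Lemma 1, the inverse function theorem provides $\ell$ and $U$. By (3), we may take $U$ so small that $\lambda_\alpha>0$ and $w_\beta>0$ throughout $U$. Choose $\delta>0$ with

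$$\mathcal B(z^*,\delta)\subseteq U\qquad\text{and}\qquad\mathcal B(\Phi(z^*),\delta)\subseteq\Phi(U).$$

Let $z=(x,\lambda,w)\in\mathcal B(z^*,\delta)\cap\Omega$. Since $\|(0,\lambda_\eta)-\Phi(z^*)\|=\|\lambda_\eta-\lambda^*_\eta\|\le\delta$, there is $\hat z=(\hat x,\hat\lambda,\hat w)\in U$ with $\Phi(\hat z)=(0,\lambda_\eta)$, that is,

$$\hat H(\hat z)=0\qquad\text{and}\qquad\hat\lambda_\eta=\lambda_\eta . \tag{5}$$

In particular, $F(\hat x,\hat\lambda)=0$ and $\hat w=-g(\hat x)$. We check the sign and complementarity conditions.

- For $i\in\alpha$, we have $\hat\lambda_i>0$ and $\hat\lambda_i\hat w_i=0$, so $\hat w_i=0$.
- For $i\in\beta$, we have $\hat w_i>0$ and $\hat\lambda_i\hat w_i=0$, so $\hat\lambda_i=0$.
- For $i\in\eta$, we have $\hat\lambda_i=\lambda_i\ge0$. Moreover, $g_i\equiv g_j$ for some $j\in\alpha$, so $\hat w_i=\hat w_j=0$.

Therefore $\hat z\in S_\Omega$, and (4) and (5) yield

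$$\operatorname{dist}[z,S_\Omega]\le\|z-\hat z\|\le\ell\,\|\Phi(z)-\Phi(\hat z)\|=\ell\,\|\hat H(z)\|\le\ell\,\|H(z)\|. \tag{6}$$

This proves the theorem. □

**Remark 1.** The proof gives slightly more than is stated in [3]. Every $\ell>\|J\Phi(z^*)^{-1}\|$ is admissible, with $\delta$ depending on $\ell$. Of the condition $z\in\Omega$, only $\lambda_\eta\ge0$ is used. The local Lipschitz continuity of second derivatives, a standing assumption in [3], is not needed.

## 3 The consequence for the LP-Newton method

Theorem 1 is used in [3] to prove local quadratic convergence of the LP-Newton method of [4] and of a hybrid method. For completeness we give this deduction. It follows the standard error bound argument of [4] and is not claimed as new.

For $z\in\Omega$ with $H(z)\neq0$, consider the linear program

$$\min_{y,\gamma}\ \gamma\quad\text{s.t.}\quad y\in\Omega,\quad\|H(z)+JH(z)(y-z)\|_\infty\le\gamma\|H(z)\|_\infty^2,\quad\|y-z\|_\infty\le\gamma\|H(z)\|_\infty . \tag{7}$$

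It is feasible and its objective is nonnegative on the feasible set, so it has a solution. An *LP-Newton step* leads from $z$ to $z^+$, where $(z^+,\gamma^+)$ is any solution of (7).

**Theorem 2.** *Let Assumption 1 hold, let the second derivatives of all $\theta_\nu$ and $g^\nu$ be locally Lipschitz continuous, and let $\rho\in(0,1)$ and $\tau>0$. Then $z^*$ has a neighborhood $V$ relative to $\Omega$, with $\|H\|\le\tau$ on $V$, such that:*

*(a) Every LP-Newton step from $z\in V$ satisfies $z^+\in V$ and $\|H(z^+)\|\le\rho\|H(z)\|$.*

*(b) Every infinite sequence $\{z^k\}$ generated by LP-Newton steps from $z^0\in V$ converges Q-quadratically to a point of $S_\Omega$.*

*Proof.* Let $z\in\mathcal B(z^*,\delta)\cap\Omega$ with $H(z)\ne0$, and take $\hat z$ from (6). All constants below are independent of $z$. The points $\hat z$ stay in a bounded set, and $JH$ is Lipschitz continuous on bounded sets. Since $H(\hat z)=0$, Taylor's formula gives a constant $K$ with

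$$\|H(z)+JH(z)(\hat z-z)\|\le K\|\hat z-z\|^2\le K\ell^2\|H(z)\|^2 .$$

Thus $(\hat z,\Gamma)$ is feasible for (7) with $\Gamma:=\max\{\sqrt q\,\ell,\ qK\ell^2\}$, and so $\gamma^+\le\Gamma$. The constraints of (7) and another use of Taylor's formula give $C>0$ with

$$\|z^+-z\|\le C\|H(z)\|,\qquad\|H(z^+)\|\le C\|H(z)\|^2. \tag{8}$$

Define

$$V:=\Big\{z\in\Omega\ \Big|\ \|z-z^*\|+2C\|H(z)\|\le\delta,\ \ \|H(z)\|\le\min\Big\{\tau,\frac{\rho}{2C}\Big\}\Big\}.$$

For a step from $z\in V$, (8) implies $\|H(z^+)\|\le\frac\rho2\|H(z)\|$ and hence

$$\|z^+-z^*\|+2C\|H(z^+)\|\le\|z-z^*\|+2C\|H(z)\|\le\delta .$$

This proves (a).

In (b), the residual is at least halved in each step, so $\sum_{j\ge k}\|z^{j+1}-z^j\|\le2C\|H(z^k)\|$. Therefore $\{z^k\}$ converges to some $\bar z\in S_\Omega\cap\mathcal B(z^*,\delta)$. With a Lipschitz constant $L$ of $H$ on this ball,

$$\|z^{k+1}-\bar z\|\le2C\|H(z^{k+1})\|\le2C^2\|H(z^k)\|^2\le2C^2L^2\|z^k-\bar z\|^2 ,$$

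which proves (b). □

Part (b) is [3, Theorem 3]. The hybrid method [3, Algorithm 3] keeps its iterates in $\Omega$. It tries an LP-Newton step at each new iterate with $0<\|H(z)\|\le\tau_{\min}$, where $\tau_{\min}>0$ is a parameter. The step is accepted if it reduces the residual by a fixed factor $\rho$; otherwise the method returns to an earlier iterate.

Suppose that the assumptions of Theorem 2 hold at an accumulation point $z^*$ of an infinite run, and take $\tau:=\tau_{\min}$. The first iterate in $V$ cannot be a repetition of an earlier one. By (a), only accepted LP-Newton steps follow it. By (b), the whole sequence converges Q-quadratically, and its limit must be $z^*$. This is [3, Theorem 4(c)]. The other two assertions of that theorem do not involve the error bound and are not treated here.
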